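# Tight Sample Complexity and a Statistical-Computational Gap for Robust Reinforcement Learning with General Utility

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust reinforcement learning (RL) with general utility minimizes a convex function of the occupancy measure under the worst transition kernel in an ambiguity set. Chen, Wen, Hu and Huang (2024) find an $\epsilon$-stationary point of this nonconvex-nonconcave problem from $\widetilde{\mathcal O}((1-\gamma)^{-25}\epsilon^{-10})$ samples. Under the same assumptions, we give a polynomial-time algorithm that needs $\widetilde{\mathcal O}((1-\gamma)^{-1}\epsilon^{-4})$ samples. We prove that both exponents are optimal among algorithms that evaluate the policy and kernel parameterizations polynomially many times. With unrestricted computation and a compact policy domain, the optimal rate is instead $\widetilde\Theta((1-\gamma)^{-1}\epsilon^{-2})$, so the problem has a statistical-computational gap. For bounded softmax policies with state coverage, we reach the faster rate in polynomial time.

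## 1 Introduction

RL with general utility replaces the cumulative cost by a function $f$ of the occupancy measure, which covers objectives such as exploration and imitation [19, 20, 2]. To protect a policy against changes of the environment, Chen et al. [6] introduced the problem

$$\min_{\theta\in\Theta}\max_{\xi\in\Xi}F(\theta,\xi):=f(\lambda_{\theta,\xi}),\tag{1}$$

where $\theta$ parameterizes the policy and $\xi$ the transition kernel. Their Theorem 2 finds an $\epsilon$-stationary point for convex $f$ from $\widetilde{\mathcal O}((1-\gamma)^{-25}\epsilon^{-10})$ samples. To our knowledge, the best later rate for stochastic minimax problems with the same geometry is $\mathcal O(\epsilon^{-6})$ [12], and no matching lower bound is known for (1). This leaves the following question.

**Q:** *How many samples does this problem need, and does the answer depend on the available computation?*

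### 1.1 Our Contributions

We determine the optimal exponents of $\epsilon$ and $1-\gamma$, with and without a limit on computation. As in [6], the rates below hide polynomial factors in the numbers of states and actions and in the regularity constants.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Chen et al. [6] | $\widetilde{\mathcal O}((1-\gamma)^{-25}\epsilon^{-10})$ | none |
| Same assumptions, polynomial time | $\widetilde{\mathcal O}((1-\gamma)^{-1}\epsilon^{-4})$, Theorem 1 | $\Omega((1-\gamma)^{-1}\epsilon^{-4})$, Theorem 4 |
| Compact $\Theta$, unrestricted time | $\widetilde{\mathcal O}((1-\gamma)^{-1}\epsilon^{-2})$, Theorem 2 | $\Omega((1-\gamma)^{-1}\epsilon^{-2})$, Theorem 3 |

Theorem 2 also reaches the faster rate in polynomial time for the softmax example of [6].

The upper bounds rest on two techniques. First, a spanning forest representation controls the gradient error of an estimated model with no dependence on $\gamma$. Second, our planner either solves the estimated model or returns two points at which the model contradicts gradient dominance. Sampling at these points repairs the model.

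For the $\epsilon^{-4}$ lower bound, we place a hard minimax problem at scale $\epsilon$ inside an instance that satisfies every assumption of [6]. The hard problem vanishes only near a hidden policy, whose location changes the kernel by about $\epsilon^2$. A learner must detect this change, guess the location, or solve the hard problem.

### 1.2 Related Works

**General Utility and Minimax Optimization.** The local invertibility assumption comes from [20, 2]. Khan and Xu [12] obtain $\mathcal O(\epsilon^{-6})$ samples when one player satisfies a Kurdyka-Łojasiewicz inequality with exponent one, given unbiased mean-square smooth gradients. Proposition 1 below is such an inequality. Kalogiannis et al. [9] study convex Markov games, where both players have hidden convex structure. Liu et al. [15] study uncertainty in the utility rather than the kernel.

**Model-Based RL.** Turning a failure of planning into exploration goes back to Kearns and Singh [11]. Horizon-free episode counts are known for standard tabular RL [13, 21], and entrywise perturbation bounds for Markov chains are classical [16].

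**Hardness.** Minimax stationarity on boxes was recently shown to be hard [3, 4, 5], and we reduce from these results. Hiding a computational shortcut in a weak statistical signal is an idea from learning theory [7, 17]. A different gap is known for RL with linear function approximation [10].

## 2 Robust Reinforcement Learning with General Utility

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $N_{\mathcal X}$ for the normal cone of $\mathcal X$, and $z=(\theta,\xi)$. Gradients are taken within the affine hull of $\Theta\times\Xi$, which does not affect projected gradients.

### 2.1 Assumptions and Oracle Model

The state space $\mathcal S$ and action space $\mathcal A$ are finite, and $\Theta\subset\mathbb R^{d_\Theta}$ is closed and convex. For a policy $\pi_\theta$, kernel $p_\xi$, initial distribution $\rho$ and discount $\gamma\in(0,1)$, let

$$\lambda_z(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_z(s_t=s,a_t=a),\qquad \lambda_z(s)=\sum_a\lambda_z(s,a).$$

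We use Assumptions 1-5 of [6], with one constant $\ell\ge1$ bounding all constants in the first two.

**Assumption 1.** The scores $\nabla_\theta\log\pi_\theta(a|s)$ and $\nabla_\xi\log p_\xi(s'|s,a)$ have norm at most $\ell$ and are $\ell$-Lipschitz.

**Assumption 2.** On the probability simplex, $\nabla f$ has norm at most $\ell$ and is $\ell$-Lipschitz.

**Assumption 3.** $f$ is convex.

**Assumption 4.** There are $\ell_{\lambda^{-1}}>0$ and $\bar\delta\in(0,1)$ such that the following holds at every $(\theta,\xi)$. The map $\lambda_{\cdot,\xi}$ is a bijection from some $\mathcal U\subset\Theta$ containing $\theta$ onto a set $\mathcal V$, with an $\ell_{\lambda^{-1}}$-Lipschitz inverse. Moreover, some minimizer $\theta^*$ of $F(\cdot,\xi)$ satisfies $(1-\delta)\lambda_{\theta,\xi}+\delta\lambda_{\theta^*,\xi}\in\mathcal V$ for all $\delta\in[0,\bar\delta]$.

**Assumption 5.** $\Xi\subset\mathbb R^{d_\Xi}$ is compact and convex, with diameter $D_\Xi$.

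Put $\kappa=\max\{1,\sqrt2\ell_{\lambda^{-1}}\}$. The *size* of an instance is $|\mathcal S|+|\mathcal A|+d_\Theta+d_\Xi+\ell+\kappa+D_\Xi$.

**Oracle Model.** A learner can make two kinds of oracle call.

- A *sample* is a reset to $s_0\sim\rho$, or one transition under a chosen $(\pi_\theta,p_\xi)$.
- An *evaluation* returns $f$, $\nabla f$, $\pi_\theta(a|s)$, a score, or a ratio $p_\xi(s'|s,a)/p_{\xi_0}(s'|s,a)$ at a chosen argument. Here $\xi_0\in\Xi$ is fixed.

The log-ratio is the line integral of the kernel score from $\xi_0$ to $\xi$, so it carries no information beyond the score function used in [6]. As in variance-reduced policy gradient [20, 2], we treat such importance weights as exact and evaluate them away from the sampling parameter. Neither $\rho$ nor $p_{\xi_0}$ is given.

*Polynomial time* means that the expected number of oracle calls, projections and arithmetic operations is polynomial in the size, $1/\epsilon$ and $1/(1-\gamma)$.

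**Stationarity.** Define the projected gradients

$$G_b^{(\theta)}=\frac{\theta-\mathrm{proj}_\Theta(\theta-b\nabla_\theta F)}b,\qquad G_{b'}^{(\xi)}=\frac{\mathrm{proj}_\Xi(\xi+b'\nabla_\xi F)-\xi}{b'}.$$

Following [6], a random output is *$\epsilon$-stationary* if both have expected squared norm at most $\epsilon^2$. Our upper bounds hold for all stepsizes, and our lower bounds hold for all $b,b'\in(0,1]$. Since projections are nonexpansive, the two norms are bounded by the *residuals*

$$R_\theta(z)=\mathrm{dist}(-\nabla_\theta F(z),N_\Theta(\theta)),\qquad R_\xi(z)=\mathrm{dist}(\nabla_\xi F(z),N_\Xi(\xi)).$$

We use the following residual form of [6, Proposition 4].

**Proposition 1 (Gradient Dominance).** *Under Assumptions 1-4, $F(\theta,\xi)-F(\theta',\xi)\le\kappa R_\theta(\theta,\xi)$ for all $\theta,\theta',\xi$.*

### 2.2 Horizon-Free Properties of Estimated Models

Consider a graph with $n=|\mathcal S|+1$ nodes, namely the states and a start node $\circ$, together with one sink for each pair $(s,a)$. Edge $e$ has weight $q_e^*u_e(z)$, where $u_e$ can be evaluated:

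- A *start edge* $\circ\to s$ has $u_e=1$ and $q_e^*=\rho(s)$.
- A *transition edge* $s\to s'$ with label $a$ has $u_e=\gamma\pi_\theta(a|s)p_\xi(s'|s,a)/p_{\xi_0}(s'|s,a)$ and $q_e^*=p_{\xi_0}(s'|s,a)$.
- A *stop edge* $s\to(s,a)$ has $u_e=(1-\gamma)\pi_\theta(a|s)$ and $q_e^*=1$.

The weights leaving each node sum to one. We call the resulting walk from $\circ$ an *episode at $z$*. It costs $1/(1-\gamma)$ samples in expectation, and its final sink has law $\lambda_z$. Let $\mathcal E$ be the set of start and transition edges, and let $m=|\mathcal E|=|\mathcal S|+|\mathcal S|^2|\mathcal A|$.

Call a weight vector $y\ge0$ *proper* if it is positive on all stop edges and on some start edge. Let $\Lambda(y)$ be the law of the final sink when outgoing edges are chosen proportionally to $y$. A *model* is a proper vector $q$ that equals one on stop edges. It defines

$$\lambda_z^q=\Lambda\big((q_eu_e(z))_e\big),\qquad F^q(z)=f(\lambda_z^q),$$

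and the corresponding residuals $R_\theta^q,R_\xi^q$. Both $F^q$ and $\nabla F^q$ can be computed without samples by solving linear systems of order $n$. The error of a model at $z$ is

$$\mathrm{err}(q,z)=\max\big\{\|\lambda_z^q-\lambda_z\|_1,\ |F^q(z)-F(z)|,\ \|\nabla F^q(z)-\nabla F(z)\|\big\}.$$

Set $B=2\ell n$ and $L=4\ell B^2$.

**Proposition 2 (Smoothness).** *Under Assumptions 1-2, for every model $q$, the Jacobian $J$ of $z\mapsto\lambda_z^q$ satisfies $\|Jv\|_1\le B\|v\|$. Moreover, $\|\nabla F^q\|\le\ell B$ and $\nabla F^q$ is $L$-Lipschitz.*

**Proposition 3 (Perturbation).** *Let Assumptions 1-2 hold, and let $\omega_e$ be the probability that an episode at $z$ uses $e$. Suppose a model $q$ vanishes on $\mathcal D\subset\mathcal E$, and $q_e=q_e^*\exp(\delta_e)$ with $|\delta_e|\le1/(2n)$ on $\mathcal E\setminus\mathcal D$. Then*

$$\mathrm{err}(q,z)\le250\,\ell^2n\,U,\qquad U:=\Big(n\sum_{e\in\mathcal E\setminus\mathcal D}\omega_e\delta_e^2\Big)^{1/2}+\sum_{e\in\mathcal D}\omega_e.$$

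**Remark:** Each edge is weighted by the probability of being used at all, rather than by its expected number of uses. This is why neither proposition involves $\gamma$.

## 3 Improved Gradient Convergence for Convex Utility

### 3.1 Model Estimation

We collect data in $K$ rounds. Round $k$ runs one episode at each of two points $z_k,z_k'$, chosen from the past data. Fix $\delta\in(0,1)$ and let $\iota=\log(3mK/\delta)$.

For $e\in\mathcal E$, let $N_e$ be the number of earlier rounds that used $e$. Let $W_{e,j}$ be the sum of $u_e(z)$ over all steps taken from the tail of $e$, up to and including the $j$-th traversal of $e$. In each term, $z$ is the parameter used at that step. The model $q^{(k)}$ of round $k$ is

$$q_e^{(k)}=\begin{cases}N_e/W_{e,N_e},&N_e\ge36n^2\iota,\\0,&\text{otherwise}.\end{cases}\tag{2}$$

If this gives weight zero to every start edge, we give an arbitrary one weight one.

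**Proposition 4 (Cumulative Error).** *Under Assumptions 1-2, let $\varepsilon_k=\max\{\mathrm{err}(q^{(k)},z_k),\mathrm{err}(q^{(k)},z_k')\}$. With probability at least $1-\delta$,*

$$\sum_{k=1}^K\varepsilon_k^2\le E_K:=3\cdot10^7\,\ell^4n^4m\,\iota^2.$$

### 3.2 Planning with Witnesses

An estimated model need not satisfy Proposition 1, so a method that relies on gradient dominance may cycle. Algorithm 1 repeatedly solves the corrected objective of [6, Eq. (19)] and records evidence when it fails to make progress. Put $\beta=\epsilon^2/(128L)$.

> **Algorithm 1: Planning with Witnesses**
>
> **Input:** a model $q$ and a tolerance $\sigma\le\epsilon/16$. For $j=1,2,\ldots$:
>
> 1. Find $(\theta_j,\xi_j)$ at which both residuals of $F^q(\theta,\xi)-L\|\xi-\xi_{j-1}\|^2$ are at most $\sigma$.
> 2. If $\|\xi_j-\xi_{j-1}\|\le\epsilon/(8L)$, return the *candidate* $z=z'=(\theta_j,\xi_j)$.
> 3. If $j\ge2$ and $F^q(\theta_{j-1},\xi_{j-1})-F^q(\theta_j,\xi_{j-1})\ge\beta$, return the *witness* $z=(\theta_{j-1},\xi_{j-1})$, $z'=(\theta_j,\xi_{j-1})$.

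**Proposition 5.** *Under Assumptions 1, 2 and 5, Algorithm 1 stops in time polynomial in the size and $1/\sigma$. A candidate satisfies $R_\theta^q(z),R_\xi^q(z)\le\epsilon/2$. The two points of a witness share their kernel parameter and satisfy $R_\theta^q(z)\le\sigma$ and $F^q(z)-F^q(z')\ge\beta$.*

### 3.3 Sample Complexity

> **Algorithm 2: Witness-Guided Model Learning**
>
> For $k=1,\ldots,K$:
>
> 1. Form $q^{(k)}$ by Eq. (2).
> 2. Run Algorithm 1 on $q^{(k)}$ to obtain $z_k,z_k'$.
> 3. Run one episode at each of these points.
>
> **Output:** $z_k$ for a uniformly random round that returned a candidate, or any point if there is no such round.

**Theorem 1 (Polynomial-Time Gradient Convergence).** *Let Assumptions 1-5 hold and $0<\epsilon\le1$. With the hyperparameters in Appendix G, Algorithm 2 runs in polynomial time and returns an $\epsilon$-stationary point. Its expected number of samples is*

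$$\mathcal O\left(\frac{\ell^{10}\kappa^2|\mathcal S|^{10}|\mathcal A|}{(1-\gamma)\,\epsilon^4}\log^2\frac{2\ell\kappa|\mathcal S||\mathcal A|}{\epsilon}\right).$$

**Proof Sketch of Theorem 1.** The true objective satisfies Proposition 1, so a witness forces a model error of order $\epsilon^2$ at one of its points. Proposition 4 allows only $\widetilde{\mathcal O}(\epsilon^{-4})$ such rounds. The remaining rounds return stationary points of models that are, on average, accurate at those points.

**Theorem 2 (Faster Rate).** *Let Assumptions 1, 2 and 5 hold and $0<\epsilon\le1$. In each case below, an $\epsilon$-stationary point can be found from an expected number of samples*

$$\mathcal O\left(\frac{\ell^4|\mathcal S|^6|\mathcal A|}{(1-\gamma)\,\eta^2}\log^2\frac{2\ell|\mathcal S||\mathcal A|}{\eta}\right).$$

*(i) $\Theta$ is compact and computation is unrestricted. Here $\eta=\epsilon$.*

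*(ii) $f$ is convex, $\pi_\theta(a|s)\propto\exp(\theta_{s,a})$ on $\Theta=[-M,M]^{\mathcal S\times\mathcal A}$, and $\lambda_z(s)\ge\lambda_{\min}>0$ for all $z,s$. Here $\eta=\min\{\epsilon,\lambda_{\min}\}$, and the time is polynomial when $\kappa$ is replaced by $\kappa_0=2e^{4M}\sqrt{|\mathcal A|}/\lambda_{\min}$.*

**Remark:** Case (ii) includes the policies and ambiguity sets of [6, Proposition 8]. Neither theorem needs rectangularity, and neither sample bound depends on $d_\Theta$, $d_\Xi$ or $D_\Xi$.

## 4 Matching Lower Bounds

All hard instances below satisfy Assumptions 1-5, with linear $f$ and compact $\Theta$. Learners may be randomized, and costs are expected costs on the worst instance of the family.

### 4.1 Statistical Lower Bound

**Theorem 3.** *For all $\gamma\in[1/2,1)$ and $0<\epsilon\le1/20$, there are two instances of constant size on which finding an $\epsilon$-stationary point requires at least $1/(50(1-\gamma)\epsilon^2)$ samples.*

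### 4.2 Lower Bound for Efficient Algorithms

Call $h:[0,1]^k\times[0,1]^k\to[-1,1]$ *admissible* if $h$ and $\nabla h$ are 1-Lipschitz. A point $v=(v',v'')$ is *$\zeta$-KKT* if, for all $i$ and all $t\in[0,1]$,

$$\partial_{v_i'}h(v)(t-v_i')\ge-\zeta,\qquad \partial_{v_i''}h(v)(t-v_i'')\le\zeta.$$

We use two known hardness results.

**(H1)** There are $c_1,c_2>0$ such that, for infinitely many $k$, finding a $k^{-c_1}$-KKT point of every admissible $h$ with probability $1/2$ requires $2^{k^{c_2}}$ queries to $(h,\nabla h)$.

This is [4, Theorem 6.1] combined with [1]. The proof in [4] is a black-box reduction, with polynomial overhead, from finding a constant-accuracy Brouwer fixed point of a 2-Lipschitz map in the sup norm. Babichenko [1] proves an exponential randomized lower bound for this problem with a constant Lipschitz parameter, and averaging the map with the identity reduces that parameter to 2.

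**(H2)** Finding a KKT point to inverse-polynomial accuracy is PPAD-hard for an explicitly given quadratic $h$ [5, Theorem 4.1]. Rescaling makes $h$ admissible.

**Proposition 6 (Reduction).** *Let $k\ge8$, $0<\zeta\le1$, $\gamma\in[1/2,1)$ and $0<\epsilon\le\zeta/(640k)$. Each admissible $h$ defines $2^k$ instances of size $\mathcal O(k)$, whose domains, utility and constants do not depend on $h$. Suppose a learner finds an $\epsilon$-stationary point on all of them with at most $Q\le2^{k-8}$ oracle calls and at most*

$$N=\frac{10^{-13}\,\zeta^4}{k^2(1-\gamma)\epsilon^4}$$

*samples in expectation. Then a simulation of this learner finds a $\zeta$-KKT point of $h$ with probability at least $1/2$, using at most $16Q$ queries to $(h,\nabla h)$.*

**Theorem 4 (Statistical-Computational Gap).** *There are $c,c'>0$ such that the following holds for infinitely many $k$, all $\gamma\in[1/2,1)$ and all $0<\epsilon\le k^{-c}$. On a family of instances of size $\mathcal O(k)$, every learner that finds an $\epsilon$-stationary point needs*

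$$\text{either}\quad \frac{k^{-c}}{(1-\gamma)\epsilon^4}\ \text{ samples}\qquad\text{or}\qquad 2^{k^{c'}}\ \text{ oracle calls}.$$

*In particular, for every $\alpha>0$, no polynomial-time learner has sample complexity $\mathrm{poly}(\mathrm{size},(1-\gamma)^{-1})\,\epsilon^{-4+\alpha}$ under Assumptions 1-5.*

*For Turing machine learners, the last statement also holds on the instances built from quadratic $h$, unless PPAD has randomized polynomial-time algorithms.*

**Technical Novelty.** The difficulty is to keep a hard nonconvex problem while satisfying Assumption 4 exactly. That assumption only constrains directions toward an optimal policy. We therefore make the policy class the epigraph of a function that is star-convex about a hidden location $x^*$ and contains $h$ away from it. An unknown linear term of order $\epsilon^2$ places the optimal policies at $x^*$. Theorem 2(i) applies to these same instances, so the extra factor $\epsilon^{-2}$ is caused by the limit on computation.

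## 5 Conclusion

We improved the sample complexity in [6, Theorem 2] to $\widetilde{\mathcal O}((1-\gamma)^{-1}\epsilon^{-4})$ and showed that both exponents are optimal for efficient algorithms. Without a limit on computation, the optimal accuracy exponent on compact domains is two. Our algorithm stores a tabular model, and its power of $|\mathcal S|$ is large and not optimized. The best dependence on the state space remains open. Our guarantees concern stationarity, and do not address the global optimality question of [6, Section 4].

# Appendix

## A Supporting Lemmas

A *forest* $T$ selects one outgoing edge at each of the $n$ nodes and contains no cycle or loop. Let $Y(T)$ be the indicator vector of the sink reached from $\circ$ along $T$, and put $y^T=\prod_{e\in T}y_e$.

**Lemma 1 (Forest formula [18]).** *If every node can reach a sink along edges of positive weight, then $\Lambda(y)=\sum_Ty^TY(T)\big/\sum_Ty^T$.*

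This follows from Wilson's theorem: the loop-erased walk from $\circ$ has the law of the branch from $\circ$ in a forest drawn proportionally to $y^T$. Expectations over $T$ below refer to this distribution.

**Lemma 2.** *Let $\mathcal X$ be closed and convex, $b>0$, and $x^+=\mathrm{proj}_{\mathcal X}(x-bg)$. For any vector $g'$,*

$$\mathrm{dist}(-g',N_{\mathcal X}(x^+))\le\|x^+-x\|/b+\|g-g'\|.$$

*Proof.* Optimality of the projection gives $(x-x^+)/b-g\in N_{\mathcal X}(x^+)$. ∎

**Lemma 3.** *On a box, suppose a projected gradient with stepsize at most one has norm at most $\mu$. Then so does the one with unit stepsize. Any coordinate whose partial derivative exceeds $\mu$ in magnitude lies within $\mu$ of the endpoint in its improving direction.*

*Proof.* With stepsize $b$, each coordinate has magnitude $\min\{|g|,d/b\}$. Here $g$ is the partial derivative and $d$ is the distance to that endpoint. ∎

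**Lemma 4 (Embedding).** *Let $\gamma\in[1/2,1)$. Let $\phi:\Theta\to[-1,1]^d$ and $c:\Xi\to[-1,1]^d$ have coordinates whose gradients are bounded and Lipschitz with absolute constants. There is an instance with $d+2$ states, two actions, linear $f$ and $\ell=\mathcal O(d)$ such that:*

1. *$F(\theta,\xi)=\langle\phi(\theta),c(\xi)\rangle$.*
2. *For fixed $\xi$, $\lambda_{\theta,\xi}$ is an injective affine function of $\phi(\theta)$ with an $\mathcal O(d)$-Lipschitz inverse.*
3. *Replacing constant coordinates of $c$ by other constants in $[-1,1]$, each within $\Delta$, changes no evaluation. The KL divergence between the two laws of any sample is at most $(1-\gamma)\Delta^2/2$.*

*Proof.* Use states $1,\ldots,d,\oplus,\ominus$ and actions $a=\pm1$. Let $\rho(i)=1/(2d)$ and $\rho(\oplus)=\rho(\ominus)=1/4$. Set $\pi_\theta(a|i)=1/2+a\phi_i(\theta)/4$, and use the uniform policy at $\oplus,\ominus$.

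Put $\tau=(1-\gamma)/\gamma\le1$. With probability $1-\tau$ the state stays put, and otherwise it jumps according to a kernel $P$. Every row of $P$ equals $\rho$, except that $P(\oplus|i,a)$ and $P(\ominus|i,a)$ are $1/4\pm ac_i(\xi)/8$. All transition probabilities are positive, and Assumption 1 holds with an absolute constant.

The flow equation for the occupancy measure becomes $\lambda(s')=\frac12\rho(s')+\frac12\sum_{s,a}\lambda(s,a)P(s'|s,a)$. Hence

$$\lambda(i,a)=\frac{2+a\phi_i}{8d},\qquad \lambda(\oplus)=\frac14+\frac{\langle\phi,c\rangle}{64d},\qquad \lambda(\ominus)=\frac14-\frac{\langle\phi,c\rangle}{64d}.$$

Taking $f(\lambda)=32d(\lambda(\oplus)-\lambda(\ominus))$ proves the first two claims.

A row with constant $c_i$ has ratios one and scores zero, whatever that constant is. Changing it moves two probabilities, each at least $\tau/8$, by at most $\tau\Delta/8$. Thus $\mathrm{KL}\le\chi^2\le\tau\Delta^2/4\le(1-\gamma)\Delta^2/2$. ∎

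## B Proof of Proposition 1

For small $\delta>0$, Assumption 4 gives $\theta_\delta\in\Theta$ with occupancy measure $(1-\delta)\lambda_{\theta,\xi}+\delta\lambda_{\theta^*,\xi}$. The simplex has diameter at most $\sqrt2$, so $\|\theta_\delta-\theta\|\le\kappa\delta$. Differentiability and convexity of $f$ give

$$-\kappa\delta R_\theta(\theta,\xi)-o(\delta)\le F(\theta_\delta,\xi)-F(\theta,\xi)\le-\delta\,[F(\theta,\xi)-F(\theta^*,\xi)].$$

Divide by $\delta$, let $\delta\to0$, and use $F(\theta',\xi)\ge F(\theta^*,\xi)$. ∎

## C Proof of Proposition 2

For a forest of positive weight, let $g_T(z)=\sum_{e\in T}\log(q_eu_e(z))$. Its gradient has norm at most $B$ and is $B$-Lipschitz. For $\|c\|_\infty\le1$ and a unit vector $v$, Lemma 1 gives

$$\langle c,Jv\rangle=\mathrm{Cov}\big(\langle c,Y(T)\rangle,\langle\nabla g_T,v\rangle\big).$$

This has magnitude at most $B$, which proves the bounds on $J$ and $\|\nabla F^q\|$.

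Differentiate this covariance along a unit-speed segment, which is possible almost everywhere. The change of the forest distribution contributes a third joint central moment, of magnitude at most $2B^2$. The change of $\nabla g_T$ contributes at most $B$. So $J$ is $3B^2$-Lipschitz in the $\ell_2\to\ell_1$ operator norm. Therefore $\nabla F^q=J^\top\nabla f(\lambda^q)$ has Lipschitz constant at most $3\ell B^2+\ell B^2=L$. ∎

## D Proof of Proposition 3

For proper $y$, let $\omega_e(y)$ be the probability that the $y$-walk uses $e$. Define $U(y)$ as $U$ with $\omega_e(y)$ in place of $\omega_e$. We first record three facts.

**(a)** Multiply the weights leaving each node $i$ by factors in $[\alpha_i,\alpha_i']\subset(0,\infty)$. Then $\omega_e$ grows by a factor of at most $\prod_i\alpha_i'/\alpha_i$. To see this, redirect $e$ to a new sink and apply Lemma 1, noting that each monomial contains exactly one weight from each node.

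**(b)** Deleting a set of edges, while keeping the weights proper, changes $\Lambda(y)$ in $\ell_1$ by at most twice the sum of their $\omega_e(y)$. Indeed, the new walk is obtained by redrawing whenever a deleted edge is selected. The two walks agree until that first happens.

**(c)** For $e\in\mathcal E$, let $\nu_e=\mathbb P(e\in T)$, so $\sum_e\nu_e\le n$. If $0<\nu_e<1$, then

$$\frac{\partial\Lambda}{\partial\log y_e}=\mathrm{Cov}(Y,\mathbb 1\{e\in T\})=\nu_e\big(\mathbb E[Y\mid e\in T]-\Lambda\big)=(1-\nu_e)\big(\Lambda-\mathbb E[Y\mid e\notin T]\big).$$

Otherwise the covariance is zero. By Lemma 1, $\mathbb E[Y\mid e\notin T]$ is the sink law after deleting $e$. By (b), the derivative therefore has $\ell_1$ norm at most $2\min\{\nu_e,\omega_e(y)\}\le2\sqrt{\nu_e\omega_e(y)}$.

**Values.** Let $y$ have the same support as $q^*$. Obtain $\hat y$ by multiplying $y_e$ by $\exp(\delta_e)$ on $\mathcal E\setminus\mathcal D$ and then deleting $\mathcal D$. Interpolate the first operation using the factors $\exp(t\delta_e)$, $t\in[0,1]$. By (a), every usage probability stays at most $3\omega_e(y)$.

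By (c) and Cauchy-Schwarz, the first operation changes $\Lambda$ by at most $2(3n\sum_{e\in\mathcal E\setminus\mathcal D}\omega_e(y)\delta_e^2)^{1/2}$. By (b), the deletion changes it by at most $6\sum_{e\in\mathcal D}\omega_e(y)$. Hence

$$\|\Lambda(\hat y)-\Lambda(y)\|_1\le6U(y).\tag{3}$$

In particular, $\|\lambda_z^q-\lambda_z\|_1\le6U$ and $|F^q(z)-F(z)|\le6\ell U$.

**Derivatives.** Fix a unit vector $v$ and put $g_e=\langle\nabla\log u_e(z),v\rangle/(2\ell)\in[-1,1]$. For a state $s$ and $|t|\le1/2$, let $y(t)$ be the true weights at $z$, with each edge leaving $s$ multiplied by $1+tg_e$. Put $\Delta_s(t)=\Lambda(\hat y(t))-\Lambda(y(t))$. By (a), $U(y(t))\le3U$, so Eq. (3) gives $\|\Delta_s(t)\|_1\le18U$.

By Lemma 1, the two sink laws are affine functions of $t$ divided by $1+ct$ and $1+\hat ct$ respectively, with $|c|,|\hat c|\le1$. So $P(t)=(1+ct)(1+\hat ct)\Delta_s(t)$ has degree at most two, and $P'(0)=P(1/2)-P(-1/2)$. It follows that

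$$\|\Delta_s'(0)\|_1=\|P'(0)-(c+\hat c)\Delta_s(0)\|_1\le\big(\tfrac92+2\big)18U=117U.$$

The Jacobians $\hat J$ of $\lambda^q$ and $J$ of $\lambda$ satisfy $(\hat J-J)v=2\ell\sum_s\Delta_s'(0)$, which has $\ell_1$ norm at most $117BU$. With Proposition 2, this gives

$$\|\nabla F^q(z)-\nabla F(z)\|\le117\ell BU+6\ell BU\le250\,\ell^2nU.\qquad∎$$

## E Proof of Proposition 4

**Accuracy of the weights.** Fix $e\in\mathcal E$. Let $C_t$ count its traversals in the first $t$ steps of all episodes, and let $A_t$ be the sum of their conditional probabilities. At the $j$-th traversal, $A_t=q_e^*W_{e,j}$. For every real $\alpha$, the process $\exp(\alpha C_t-(e^\alpha-1)A_t)$ is a nonnegative supermartingale.

For each integer $j\in[36n^2\iota,K]$, apply Ville's inequality with $\alpha=\pm r$, where $r=\sqrt{\iota/j}\le1/(6n)$. Except with probability $2e^{-\iota}$, if the $j$-th traversal occurs then

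$$(1-r)e^{-r}\le\frac{r(1-r)}{e^r-1}\le\frac{q_e^*W_{e,j}}j\le\frac{r(1+r)}{1-e^{-r}}\le(1+r)e^r.$$

Take a union bound over $e$ and $j$. Except with probability $2mKe^{-\iota}$, every edge retained by Eq. (2) in any round satisfies $|\delta_e|\le3\sqrt{\iota/N_e}\le1/(2n)$.

**Error in one round.** Let

$$Y_k=\sum_{e\in\mathcal E}\frac{\mathbb 1\{\text{round }k\text{ uses }e\}}{N_e+1}\in[0,m],\qquad X_k=\mathbb E[Y_k\mid\text{past}].$$

Take $\mathcal D=\{e:N_e<36n^2\iota\}$. At either point of round $k$, the first term of $U$ is at most $\sqrt{18n\iota X_k}$, and the second is at most $37n^2\iota X_k$. Since $\min\{x,1\}^2\le x$ for $x\ge0$, we get $\min\{U,1\}^2\le110n^2\iota X_k$.

Proposition 2 shows that every model has error at most $4\ell^2n$. This covers the case $U\ge1$, which includes the case where no start edge is retained. Together with Proposition 3, it yields

$$\varepsilon_k^2\le250^2\cdot110\,\ell^4n^4\iota X_k.\tag{4}$$

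**Summation.** Harmonic sums give $\sum_kY_k\le m(1+\log K)\le m\iota$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp(\sum_{j\le k}(X_j/2-Y_j)/m)$ is a supermartingale. So $\sum_kX_k\le2\sum_kY_k+2m\iota\le4m\iota$, except with probability $e^{-\iota}$.

Summing Eq. (4) proves the bound. The total failure probability is at most $3mKe^{-\iota}=\delta$. ∎

## F Proof of Proposition 5

All values of $F^q$ lie in an interval of length $2\ell$.

**Implementing line 1.** The function $\widetilde F=F^q-L\|\xi-\xi_{j-1}\|^2$ is $L$-strongly concave and $3L$-smooth in $\xi$. As in [14, Lemma 4.3], its maximizer $\xi^*(\theta)$ is 1-Lipschitz. Thus $\Psi(\theta)=\max_\xi\widetilde F(\theta,\xi)$ is $2L$-smooth, with gradient $\nabla_\theta F^q(\theta,\xi^*(\theta))$. Its values lie in the same interval as those of $F^q$.

Projected gradient ascent with stepsize $1/(3L)$ converges linearly to $\xi^*(\theta)$. By Lemma 2, $\mathcal O(\log(2+LD_\Xi/\sigma))$ steps give a point $\xi(\theta)$ within $\sigma/(8L)$ of $\xi^*(\theta)$ whose $\xi$-residual for $\widetilde F$ is at most $\sigma$. Then $g=\nabla_\theta F^q(\theta,\xi(\theta))$ is within $\sigma/8$ of $\nabla\Psi(\theta)$.

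Iterate $\theta^+=\mathrm{proj}_\Theta(\theta-g/(4L))$, and write $d=\|\theta^+-\theta\|$. Since $\langle g,\theta^+-\theta\rangle\le-4Ld^2$,

$$\Psi(\theta^+)\le\Psi(\theta)-3Ld^2+\sigma d/8.$$

If $d\ge\sigma/(8L)$, then $\Psi$ decreases by at least $\sigma^2/(32L)$. So a step with $d<\sigma/(8L)$ occurs within $64\ell L/\sigma^2+1$ iterations. At that step, Lemma 2 bounds the residual of $\Psi$ at $\theta^+$ by $6Ld+\sigma/8\le7\sigma/8$. Hence $(\theta^+,\xi(\theta^+))$ satisfies line 1.

**The outer loop.** Let $d_j=\|\xi_j-\xi_{j-1}\|$. A candidate has $R_\theta^q\le\sigma$ and $R_\xi^q\le\sigma+2Ld_j\le\epsilon/2$. The properties of a witness hold by construction.

If line 2 does not stop, then $d_j>\epsilon/(8L)$ and $\sigma\le Ld_j/2$. Strong concavity gives $\widetilde F(\theta_j,\xi_{j-1})\le\widetilde F(\theta_j,\xi_j)+\sigma d_j-Ld_j^2/2$, so

$$F^q(\theta_j,\xi_j)-F^q(\theta_j,\xi_{j-1})\ge\tfrac32Ld_j^2-\sigma d_j\ge Ld_j^2\ge2\beta.$$

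If $j\ge2$ and line 3 does not stop either, then $F^q(\theta_j,\xi_j)\ge F^q(\theta_{j-1},\xi_{j-1})+\beta$. There are therefore at most $2\ell/\beta+2$ iterations. ∎

## G Proof of Theorem 1

Set $\sigma=\beta/(4\kappa)$, $\eta=\sigma$ and $\delta=\epsilon^2/(4\ell^2B^2)$. Choose $K$ with $K\ge16E_K/\eta^2$. This is possible with

$$K=\mathcal O\big(\ell^4n^4m\,\eta^{-2}\log^2(2\ell m/\eta)\big).\tag{5}$$

**Step 1: witnesses force model error.** If round $k$ returns a witness, Propositions 1 and 5 give

$$\beta\le F(z_k)-F(z_k')+2\varepsilon_k\le\kappa(\sigma+\varepsilon_k)+2\varepsilon_k\le\beta/4+3\kappa\varepsilon_k.$$

Hence $\varepsilon_k\ge\sigma$.

**Step 2: the output is stationary.** This step uses only that $\eta\le\epsilon$ and that every witness round has $\varepsilon_k\ge\eta/2$.

On the event of Proposition 4, there are at most $4E_K/\eta^2\le K/4$ witness rounds. The mean of $\varepsilon_k^2$ over the candidate rounds is then at most $2E_K/K\le\epsilon^2/8$. Each true residual of a candidate is at most $\epsilon/2+\varepsilon_k$. Outside the event, residuals are at most $\ell B$. For either residual $R$ of the output,

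$$\mathbb ER^2\le2(\epsilon/2)^2+2\cdot\epsilon^2/8+\delta\ell^2B^2=\epsilon^2.$$

The expected number of samples is $2K/(1-\gamma)$. Substituting $\eta=\epsilon^2/(512\kappa L)$ and $L=16\ell^3n^2$ into Eq. (5) gives the stated bound. Proposition 5 gives the running time. ∎

## H Proof of Theorem 2

Choose $\delta$ and $K$ as in Appendix G, with the stated $\eta$. It suffices to verify the conditions of Step 2.

**(i)** Replace Algorithm 1 by the following search. Let $z^+$ be one simultaneous projected descent-ascent step for $F^q$ from $z$, with stepsize $1/L$. The map $z\mapsto z^+$ is 2-Lipschitz and has a fixed point by Brouwer's theorem. So a finite $\epsilon/(12L)$-net of $\Theta\times\Xi$ contains a point with $\|z^+-z\|\le\epsilon/(4L)$.

By Lemma 2, both model residuals at this $z^+$ are at most $\epsilon/2$. Return it as a candidate. No witness ever occurs.

**(ii)** Use Algorithm 1 with $\sigma=\beta/(4\kappa_0)$. Fix a model $q$ and points $z=(\theta,\xi)$, $z'=(\theta',\xi)$. Write $\lambda,\lambda'$ for their model occupancy measures and $\pi_s,\pi_s'$ for their policies at $s$. We claim that

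$$\min_s\lambda(s)\ge\lambda_{\min}/2\quad\Longrightarrow\quad F^q(z)-F^q(z')\le\kappa_0R_\theta^q(z).\tag{6}$$

Let $V(i)$ be the sink law of the model walk at $z$ started from vertex $i$. Let $y'$ be the model weights at $z'$, and let $e^+$ be the head of $e$. The stop edges at $s$ have total weight $1-\gamma$. So the expected number of visits of the $y'$-walk to $s$, divided by the total weight leaving $s$, is $\lambda'(s)/(1-\gamma)$.

Telescope $V$ along that walk. The start node contributes zero, since its weights are unchanged, and we get

$$\lambda'-\lambda=\sum_s\frac{\lambda'(s)}{1-\gamma}\sum_{e\text{ leaving }s}y_e'\,[V(e^+)-V(s)]=\sum_s\lambda'(s)A_s\pi_s'.$$

Here $A_s$ is a linear map that does not depend on $\theta'$, and $A_s\pi_s=0$. Differentiating this identity at $\theta'=\theta$ in a direction $v$ gives $D_\theta\lambda[v]=\sum_s\lambda(s)A_s(\pi_s\odot v_s)$, where $\odot$ is the entrywise product. Choose

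$$v_{s,a}=\frac{\lambda'(s)}{\lambda(s)}\cdot\frac{\sum_b\exp(\theta_{s,b})}{\sum_b\exp(\theta'_{s,b})}\cdot\big(\exp(\theta'_{s,a}-\theta_{s,a})-1\big).$$

Then $D_\theta\lambda[v]=\lambda'-\lambda$ and $\|v\|\le\kappa_0$. The vector $v$ has the signs of $\theta'-\theta$, so it is a feasible direction in the box. Convexity of $f$ gives $F^q(z')-F^q(z)\ge\langle\nabla_\theta F^q(z),v\rangle\ge-\kappa_0R_\theta^q(z)$, which proves (6).

A witness violates the conclusion of (6), because $\beta>\kappa_0\sigma$. So some state has model occupancy below $\lambda_{\min}/2$, and $\varepsilon_k\ge\lambda_{\min}/2\ge\eta/2$. ∎

## I Proof of Theorem 3

Apply Lemma 4 with $\Theta=\Xi=[-1,1]$, $\phi(\theta)=(\theta,\theta)$ and $c(\xi)=(\mu,-\xi)$, where $\mu=\pm5\epsilon$. Then $F=\theta(\mu-\xi)$. Assumption 4 holds because $\lambda$ is affine and injective in $\theta$.

By Markov's inequality, both projected gradients of the output have magnitude at most $4\epsilon\le1/5$ with probability at least $7/8$. On this event, suppose $\mu-\xi>4\epsilon$. Lemma 3 gives $\theta\le-4/5$, and then $\xi\ge4/5$. This contradicts $\xi<\mu\le1/4$. The case $\mu-\xi<-4\epsilon$ is symmetric. Thus $|\xi-\mu|\le4\epsilon$, and the sign of $\xi$ identifies $\mu$.

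By data processing, the KL divergence between the two transcripts is at least $\frac34\log7>1$. By Lemma 4 and the chain rule, it is at most $50(1-\gamma)\epsilon^2$ times the expected number of samples. ∎

## J Proof of Proposition 6

### J.1 Making the Coupling Bilinear

We copy the maximizing variable using a multiplier, in the spirit of the copy gadgets of [8, 5]. Let $\mu=\zeta/8$ and consider

$$\min_v\max_w\ g(v,w)=h(v',v'')+\langle w'',v''-w'\rangle,$$

where $v\in[0,1]^{2k}$, $w'\in[3\mu,1-3\mu]^k$ and $w''\in[-2,2]^k$. We claim that $v$ is $\zeta$-KKT for $h$ whenever both unit-step projected gradients of $g$ have norm at most $\mu$. Each implication below uses Lemma 3.

Suppose $v_i''-w_i'>\mu$. Then $w_i''\ge2-\mu$, so $\partial_{v_i''}g\ge1-\mu>\mu$. This gives $v_i''\le\mu<w_i'$, a contradiction. By symmetry, $|v_i''-w_i'|\le\mu$. Hence $v_i''\in[2\mu,1-2\mu]$, and therefore $|\partial_{v_i''}h+w_i''|\le\mu$.

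If $\partial_{v_i''}h>2\mu$, then $\partial_{w_i'}g=-w_i''>\mu$. So $w_i'\ge1-4\mu$ and $v_i''\ge1-5\mu$. The opposite sign is symmetric. Thus the KKT violation in $v_i''$ is at most $5\mu$. The violation in $v_i'$ is at most $\mu$ directly, which proves the claim.

### J.2 The Instances

Put $r=64\epsilon/\zeta\le1/(10k)$, $C=10k$ and $\chi(s)=1-\max\{1-s,0\}^2$. For $s\ge0$ we have $0\le\chi(s)\le\min\{2s,1\}$ and $0\le\chi'(s)\le2$. For $s\ge1$ we have $\chi(s)=1$ and $\chi'(s)=0$.

For $x^*\in\{\pm1\}^k$ and $x\in[-1,1]^k$, define

$$\psi(x,v)=C\|x\|^2+\chi(\|x-x^*\|^2)\,h(v).$$

The parameters are $\theta=(x,rv,t)$ with $t\in[0,1]$, and $\xi=rw$. Both range over boxes. Set $y=t+(1-t)r^2\psi(x,v)$ and apply Lemma 4 with

$$\phi(\theta)=(x,\ rv',\ rv'',\ y,\ 1),\qquad c(\xi)=\big(-2Cr^2x^*,\ 0,\ rw'',\ 1,\ -r^2\langle w',w''\rangle\big).$$

As a function of $(x,rv)$, the quantity $r^2\psi$ has magnitude at most $1/2$, gradient norm at most $1/2$, and a 2-Lipschitz gradient. So the hypotheses of Lemma 4 hold. Call the resulting instance $I_{x^*}$. Its objective is

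$$F=y-2Cr^2\langle x^*,x\rangle+r^2\langle w'',v''-w'\rangle.\tag{7}$$

### J.3 Verifying Assumption 4

The image of $\phi$ is described by the box constraints on $x,v$ and by $r^2\psi(x,v)\le y\le1$. Since $t=(y-r^2\psi)/(1-r^2\psi)$, the map $\phi$ has an $\mathcal O(1)$-Lipschitz inverse. By Lemma 4, we may take $\mathcal U=\Theta$ and $\ell_{\lambda^{-1}}=\mathcal O(k)$.

Fix $\xi$. Write $s=\|x-x^*\|^2$ and $\psi_0(x,v)=Cs+\chi(s)h(v)\ge0$. The objective increases in $t$, and at $t=0$ it satisfies

$$F/r^2=\psi_0(x,v)-Ck+\langle w'',v''-w'\rangle.$$

So $\theta^*=(x^*,rv^*,0)$ is optimal, where $v^*$ minimizes $\langle w'',v''\rangle$.

For $\alpha\in(0,1]$, put $(x_\alpha,v_\alpha)=(x^*,v^*)+\alpha(x-x^*,v-v^*)$. Then

$$\begin{aligned}\frac{d}{d\alpha}\frac{\psi_0(x_\alpha,v_\alpha)}\alpha&=Cs+\Big(2s\chi'(\alpha^2s)-\frac{\chi(\alpha^2s)}{\alpha^2}\Big)h(v_\alpha)+\frac{\chi(\alpha^2s)}\alpha\langle\nabla h(v_\alpha),v-v^*\rangle\\&\ge s\big(C-6-2\sqrt{2k}\big)\ge0.\end{aligned}$$

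Hence $\psi_0(x_\alpha,v_\alpha)\le\alpha\psi_0(x,v)$. Since $\psi_0(x^*,v^*)=0$ and $\psi-\psi_0$ is affine,

$$\psi(x_\alpha,v_\alpha)\le\alpha\psi(x,v)+(1-\alpha)\psi(x^*,v^*).$$

The segment from any $\phi(\theta)$ to $\phi(\theta^*)$ therefore stays in the image of $\phi$. As $\lambda$ is affine in $\phi$, Assumption 4 holds with $\bar\delta=1/2$. The other assumptions hold by construction, and the size is $\mathcal O(k)$.

### J.4 Decoding the Output

Call $\theta$ a *hit* if $\|x-x^*\|<1$. Suppose the output is not a hit and both of its projected gradients have norm at most $4\epsilon$. By Lemma 3, we may take unit stepsizes. Since $\partial_tF\ge1/2>4\epsilon$, the same lemma gives $t\le4\epsilon$. From Eq. (7),

$$\nabla_{rv}F=r(\nabla_vg-t\nabla h),\qquad \nabla_\xi F=r\nabla_wg.$$

Rescale the boxes by $1/r$ and use nonexpansiveness of projection. The unit-step projected gradients of $g$ then have norm at most $4\epsilon/r+4\epsilon\le8\epsilon/r=\mu$. By Appendix J.1, $v$ is $\zeta$-KKT.

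### J.5 Simulation Without the Hidden Point

Abort the learner if it would exceed $16N$ samples or $16Q$ oracle calls. On $I_{x^*}$ this happens with probability at most $1/8$. Let $\mathcal G$ be the event that the truncated learner submits or outputs a hit, or outputs a point whose $v$ is $\zeta$-KKT. Markov's inequality and Appendix J.4 give $\mathbb P(\mathcal G)\ge3/4$ on $I_{x^*}$.

First replace $\chi$ by the constant one. All oracle answers have the same laws until the first hit, so $\mathbb P(\mathcal G)$ is unchanged.

Next replace the block $-2Cr^2x^*$ of $c$ by zero, and call the result $I_0$. By Lemma 4, evaluations are unchanged, and the KL divergence between the transcripts is at most

$$16N\cdot200(1-\gamma)k^2r^4\le1/32.$$

Pinsker's inequality gives $\mathbb P(\mathcal G)\ge5/8$ on $I_0$. This comparison does not require $I_0$ to satisfy Assumption 4.

The instance $I_0$ does not depend on $x^*$, and each $\theta$ is a hit for at most one $x^*$. Averaged over $x^*$, the probability of a hit on $I_0$ is thus at most $(16Q+1)2^{-k}\le1/8$. So the run on $I_0$ outputs a $\zeta$-KKT point with probability at least $1/2$. Each of its oracle calls can be simulated with at most one query to $(h,\nabla h)$. ∎

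## K Proof of Theorem 4

Take $\zeta=k^{-c_1}$ as in (H1), and consider the instances of Proposition 6 over all admissible $h$. Choose $c=4c_1+3$ and $0<c'<\min\{c_2,1\}$. For large $k$, the condition $\epsilon\le k^{-c}$ implies $\epsilon\le\zeta/(640k)$. Also $k^{-c}\le10^{-13}\zeta^4k^{-2}$, $2^{k^{c'}}\le2^{k-8}$ and $16\cdot2^{k^{c'}}<2^{k^{c_2}}$. A learner below both stated thresholds would therefore contradict (H1) through Proposition 6.

Now suppose a polynomial-time learner uses $\mathrm{poly}(\mathrm{size},(1-\gamma)^{-1})\,\epsilon^{-4+\alpha}$ samples. Set $\gamma=1/2$ and $\epsilon=k^{-J}$ for a sufficiently large integer constant $J$. For large $k$, its sample count is below the first threshold, and its number of oracle calls is polynomial in $k$. This is a contradiction.

For quadratic $h$, make the same choices with a rational inverse-polynomial $\zeta$ from (H2). In Appendix J.5, let $Q$ bound the expected running time and abort at time $16Q$. The oracles of $I_0$ are rational functions with coefficients of polynomial bit length, so they can be simulated in expected polynomial time. This gives a randomized polynomial-time algorithm for the PPAD-hard problem in (H2). ∎
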